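# Online Episodic Reinforcement Learning with Adaptively Changing Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic Markov decision processes (MDPs) with bandit feedback, in which an adaptive adversary picks arbitrary losses and may also change the hidden transition kernel. If these changes are unrestricted, the regret against the best fixed policy is exponential in the horizon. We determine the minimax regret over $T$ episodes when the kernel is constant on each of $L$ intervals. For horizons at least logarithmic in $T$, it is $\sqrt T+\min\{L^2,\sqrt{LT}\}$, up to factors polynomial in the size of the MDP and in $\log T$. The same exponents hold when $L$ is replaced by the path length of the kernels. The upper bound combines loss estimates whose bias is quadratic in the model error with bonuses paid in advance to poorly covered policies. We also show that the learner must know the adversary's budget.

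## 1 Introduction

In episodic reinforcement learning (RL), an agent repeatedly traverses an MDP with $S$ states, $A$ actions and horizon $N$. A policy $\pi$ run under a transition kernel $p$ induces state-action distributions $\mu^{\pi,p}$, and its expected loss under a loss vector $\ell$ is $\langle\ell,\mu^{\pi,p}\rangle$. When $p$ is fixed but unknown, regret $\tilde O(\sqrt T)$ is attainable with adversarial losses and bandit feedback (Jin et al., 2020; Li & Tsuchiya, 2026).

The kernel is not fixed, however, when the environment contains other agents. In a Markov game, each revision of the opponent's policy changes the learner's kernel, and the opponent can time its revisions after watching the learner. Unrestricted changes force regret $\Omega(\min\{T,\sqrt{2^NT}\})$ (Tian et al., 2021). It is therefore natural to limit the number of stationary pieces or the path length of the kernels $(p^t)_{t\in[T]}$:
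$$L:=1+\sum_{t<T}\mathbf 1\{p^{t+1}\ne p^t\},\qquad V:=\sum_{t<T}\max_{n,x,a}\|p_n^{t+1}(\cdot|x,a)-p_n^t(\cdot|x,a)\|_1 .$$
What is the best regret against an adaptive adversary, in terms of $T$ and these budgets, if the dependence on $S,A,N$ must be polynomial? To our knowledge this question was open. None of the earlier guarantees in Tab. 1 is both polynomial and sublinear when the losses are arbitrary and the kernel switches once, halfway through.

**Contribution 1.** We give an algorithm with regret $\mathrm{poly}(S,A,N)\cdot\tilde O(\sqrt T+\min\{L^2,\sqrt{LT}\})$. The losses are arbitrary, and the feedback is only the trajectory and its total loss. For the path length we obtain $\tilde O(\sqrt{(1+V)T})$, and also $\tilde O(\sqrt T+V^2T^{2/m})$ for any fixed integer $m\ge2$.

**Table 1.** Guarantees with hidden, changing kernels, omitting factors polynomial in $S,A,N,\log T$. Here $C^{\mathsf P}$ is the total distance of the kernels from a single kernel.

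| | Regret | Benchmark | Arbitrary losses | Adaptive adversary |
|---|---|---|---|---|
| Wei & Luo (2021) | $\min\{\sqrt{LT},\sqrt T+V^{1/3}T^{2/3}\}$ | best policy per episode | ✗ | ✗ |
| Jin et al. (2023) | $\sqrt T+C^{\mathsf P}$ | best fixed policy | ✓ | ✗ |
| Liu et al. (2026a) | $\sqrt{LT}$ | empirical Nash value | ✗ | ✓ |
| Wang et al. (2026) | $\sqrt{(SA)^NT}$ | best fixed policy | ✓ | ✗ |
| **This paper** (upper and lower bound) | $\sqrt T+\min\{L^2,\sqrt{LT}\}$ | best fixed policy | ✓ | ✓ |

**Contribution 2.** We prove a matching lower bound with three states, two actions and horizon $O(\log T)$. It also holds with $V$ in place of $L$. The same construction shows that any learner with $\tilde O(\sqrt T)$ regret on fixed MDPs can be driven to linear regret by $\tilde O(\sqrt T)$ switches.

### 1.1 Related Work

**Adversarial transitions.** If the kernels or the opponent's policies are revealed, $\sqrt T$ regret is possible but computationally hard (Abbasi-Yadkori et al., 2013; Liu et al., 2022). If they are hidden, known bounds are exponential in the horizon (Wang et al., 2026) or in the number of adversarial steps (Schlisselberg et al., 2026). The closest work is Jin et al. (2023), whose bound is polynomial. Their measure $C^{\mathsf P}$, however, can be of order $T$ after one switch.

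**Other benchmarks.** Dynamic regret bounds (Wei & Luo, 2021) use a stronger benchmark, but they count changes of the losses in $L$ and $V$. Work on Markov games with unobserved opponents competes with a game value instead of the best policy (Tian et al., 2021; Liu et al., 2026a,b). We obtain the $\sqrt{LT}$ rate of Liu et al. (2026a) for external regret, and improve on it when $L\ll T^{1/3}$. Unlike ours, their algorithm is efficient and needs no budget.

**Techniques.** Subtracting a bonus in mirror descent to cancel the comparator's model error appears in Luo et al. (2021) and, along a sequence of estimated models, in Moreno et al. (2025). Paying such a bonus in advance is the amortization idea of Jin et al. (2023); see Liu et al. (2024) for related bonuses in corrupted linear bandits. We also use:

- the variance bonus of Auer et al. (2002);
- expansions in the spirit of higher-order influence functions (Robins et al., 2008);
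- tests over all window lengths (Bifet & Gavaldà, 2007);
- the total sensitivity bound of Langberg & Schulman (2010);
- the eluder pigeonhole argument (Russo & Van Roy, 2013), with the determinant exchange of Awerbuch & Kleinberg (2008).

Our lower bound contains a parity lock, as do those of Tian et al. (2021) and Liu et al. (2022). Marinov & Zimmert (2021) showed that adaptive adversaries prevent adaptation to an unknown number of switches for dynamic regret in bandits.

## 2 Problem Formulation

### 2.1 Setting

Let $\mathcal X$ and $\mathcal A$ be the state and action spaces, let $D:=NS^2A$, and assume $T\ge4$. A *row* is a triple $e=(n,x,a)\in[N]\times\mathcal X\times\mathcal A$. A kernel assigns a distribution $p(e)=p(\cdot|e)$ on $\mathcal X$ to every row, and a loss assigns a number $\ell(e)\in[0,1]$. An episode starts from a fixed state $x_1$, visits the rows $e_n=(n,x_n,a_n)$, and moves by $x_{n+1}\sim p(e_n)$. We write $\mu^{\pi,p}(e)$ for the probability of visiting $e$.

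In episode $t$, the adversary chooses $(p^t,\ell^t)$ knowing everything about the earlier episodes. The learner simultaneously chooses a policy $\pi^t$. It then observes the trajectory and a number $Y^t\in[0,N]$ with conditional mean $F^t(\pi^t)$, where $F^t(\pi):=\langle\ell^t,\mu^{\pi,p^t}\rangle$. The total loss of the trajectory is one such number. The expectation $\mathbb E_t$ conditions on the earlier episodes and on $(p^t,\ell^t)$. The regret is
$$R_T:=\sum_{t=1}^TF^t(\pi^t)-\min_{\pi\in\Pi}\sum_{t=1}^TF^t(\pi).$$

Here $\Pi$ is any finite set of at least two policies, which may depend on the past states and actions of the episode. The main example is the set of deterministic Markov policies, with $\log|\Pi|\le NS\log A$. Randomized Markov policies are mixtures of these, so they are covered too. Budgets on the adversary are assumed to hold surely, and $\tilde O$ hides factors polylogarithmic in $D$ and $T$.

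A Markov game against an opponent who plays Markov policies fits this model after averaging over the opponent's actions. The quantities $L$ and $V$ are then at most the corresponding quantities for the opponent's policies.

Let $\mathsf h(\nu,\nu'):=\|\sqrt\nu-\sqrt{\nu'}\|_2$ be the Hellinger distance. Its square is jointly convex and at most $2$, and $\mathsf h^2\le\|\nu-\nu'\|_1\le2\mathsf h$. Let $L_\varepsilon$ be the least number of intervals that partition $[T]$ so that $\mathsf h(p^s(e),p^t(e))\le\varepsilon$ for all rows $e$ and all $s,t$ in the same interval. Cutting whenever the accumulated variation exceeds $\varepsilon^2$ gives
$$L_0=L,\qquad L_\varepsilon\le1+V/\varepsilon^2.\tag{1}$$

### 2.2 Preliminary Results

Fix an integer $m\ge2$ and put $d:=(D+1)^{m+1}$. For a kernel $p$ and a model $\hat p$, define the truncated error
$$\xi_\varepsilon(e):=\mathsf h(p(e),\hat p(e))^2\,\mathbf 1\{\mathsf h(p(e),\hat p(e))>4\varepsilon\}.$$
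The first lemma infers the value of one policy from the values of others, with an error that is quadratic in the model error. It is proved in App. B.1.

**Lemma 2.1.** *Every model $\hat p$ determines a subspace $\mathcal G(\hat p)\subseteq\mathbb R^\Pi$ of dimension at most $d$ with the following property. Suppose $\pi\in\Pi$ and $w\in\mathbb R^\Pi$ satisfy $g(\pi)=\langle w,g\rangle$ for all $g\in\mathcal G(\hat p)$. Then for all $p$, $\ell$ and $\varepsilon\ge0$, the function $F(\pi'):=\langle\ell,\mu^{\pi',p}\rangle$ satisfies*
$$|F(\pi)-\langle w,F\rangle|\le48N^4\sum_{\pi'}|w(\pi')|\,\langle\xi_\varepsilon,\mu^{\pi',p}\rangle+22N^3(8N\varepsilon)^m\|w\|_1.$$

**Tracking the model.** Define
$$\iota:=9S\log(4DT^4),\quad\sigma(k):=\sqrt{\iota/k},\quad\kappa:=3+\lceil\tfrac12\log_2T\rceil,\quad\Lambda:=260NSA\kappa\iota,$$
and fix a tolerance $\tau\ge0$. Each row $e$ has an estimate $\hat p(e)$, initially uniform, and a buffer. After a visit to $e$, the next state is appended to the buffer. Let $\nu_k$ be the empirical distribution of the last $k$ entries. If
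$$\mathsf h(\nu_k,\hat p(e))>3\sigma(k)+\tau\tag{2}$$
for some $k$ not exceeding the buffer length, the row is *reset*: $\hat p(e)$ becomes $\nu_k$ for one such $k$, and the buffer is emptied.

Let $\hat p^t$ be the model before episode $t$, and let $\xi^t_\varepsilon$ be the truncated error of $(p^t,\hat p^t)$. The error along the learner's own trajectory is $H^t_\varepsilon:=\mathbb E_t\langle\xi^t_\varepsilon,\mu^{\pi^t,p^t}\rangle$. The next lemma is proved in App. B.2.

**Lemma 2.2.** *Fix at most $T$ values $\varepsilon\ge\tau$. For any learner and any adversary, with probability at least $1-1/T$, there are at most $NSA\kappa L_\tau$ resets, and $\sum_tH^t_\varepsilon\le\Lambda L_\varepsilon$ for each of the fixed values.*

## 3 Exploration Bonuses against an Adaptive Adversary

### 3.1 Why existing bonuses are not enough

Restarting a learner at every reset costs $\sqrt{LT}$, so we keep one instance of exponential weights throughout. Evaluating policies directly in the model $\hat p^t$ gives errors linear in the Hellinger distance, and these also sum to $\sqrt{LT}$. Lem. 2.1 removes this second obstacle.

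The main obstacle is that Lem. 2.2 only controls rows that the learner visits. If the comparator uses a row visited once in $2^j$ episodes, its estimated loss can be wrong by about $2^jL$ in total. A bonus based on visit counts does not cover this, because the row may have changed since the last visit. Jin et al. (2023) pay such a debt in advance, state by state. This works when the comparator's state distribution is essentially fixed, but here it moves with the kernel. We therefore keep an account for each policy, and show that a few payments fund all of these exponentially many accounts.

### 3.2 Levels and loss estimates

Let $\theta\in[T^{-1/2},1]$ be a parameter and $J:=\lfloor\log_2(1/\theta)\rfloor$, so that $J+1\le\kappa$. The learner maintains a distribution $q^t$ on $\Pi$ and samples from $\bar q^t:=(1-1/T)q^t+1/(T|\Pi|)$. For $0\le j\le J$, define
$$\mathcal W^t_j:=\{w\in\mathbb R^\Pi:\|w\|_1\le1,\ |w|\le2^j\bar q^t\},\qquad\|g\|_{t,j}:=\max_{w\in\mathcal W^t_j}\langle w,g\rangle,$$
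$$\rho^t_j(\pi):=\max\{|g(\pi)|:g\in\mathcal G(\hat p^t),\ \|g\|_{t,j}\le1\}.$$
Thus $\rho_j^t(\pi)$ measures how hard it is to evaluate $\pi$ with importance weights of order $2^j$. Few policies are hard in this sense (App. B.3).

**Lemma 3.1.** *For all $t$ and $j$, $\ \bar q^t\{\pi:\rho^t_j(\pi)>d\}\le2^{-j}$.*

The *level* of $\pi$ in episode $t$ is the least $j\le J$ with $\rho^t_j(\pi)\le2d^2$, and is infinite if there is none. The set $\mathcal W^t_j$ is the dual unit ball of $\|\cdot\|_{t,j}$. So if $\pi$ has finite level $j$, the Hahn–Banach theorem gives $w^t_\pi\in2d^2\mathcal W^t_j$ with $g(\pi)=\langle w^t_\pi,g\rangle$ on $\mathcal G(\hat p^t)$. We set
$$u^t(\pi):=2^j,\qquad\hat F^t(\pi):=\frac{w^t_\pi(\pi^t)}{\bar q^t(\pi^t)}Y^t,\qquad\beta^t(\pi):=\mathbb E_t\hat F^t(\pi)-F^t(\pi).$$
For policies of infinite level, all three quantities are defined to be zero.

Let $C:=96d^2N^4(8N)^m$. At finite levels $\mathbb E_t\hat F^t(\pi)=\langle w^t_\pi,F^t\rangle$. Hence the constraints on $w^t_\pi$ and Lem. 2.1 give, pointwise on $\Pi$ and for every $\varepsilon\ge0$,
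$$|\hat F^t|\le Cu^t,\qquad\mathbb E_t(\hat F^t)^2\le C^2u^t,\qquad|\beta^t|\le C\min\{1,\ u^tH^t_\varepsilon+\varepsilon^m\}.\tag{3}$$
A policy of level $j\ge1$ has $\rho^t_{j-1}>d$, and $q^t\le2\bar q^t$. Lem. 3.1 therefore gives
$$\langle q^t,u^t\rangle\le4\kappa,\qquad q^t\{\text{infinite level}\}\le4\theta.\tag{4}$$

### 3.3 Payments and the main result

Fix an integer $M\ge0$. For each $j\in[J]$, a *$j$-payment* takes place in episode $t$ if some policy of level $j$ has so far received fewer than $M$ $j$-payments. In that case, **every** policy with $\rho^t_{j-1}(\pi)>d$ receives the amount $C2^j$. Let $b^t(\pi)$ be the total that $\pi$ receives in episode $t$.

A payment is triggered at the threshold $2d^2$ but distributed at the lower threshold $d$. This gap makes payments rare (App. B.4).

**Proposition 3.2.** *Each payment adds at most $4C$ to $\langle q^t,b^t\rangle$. For each $j$, an interval of episodes on which $\hat p^t$ is constant contains at most $Md\log_2(T|\Pi|)$ $j$-payments.*

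> **Algorithm 1: Exponential weights with advance payments**
>
> **Input:** $m,\tau,\theta,M$. Let $q^1$ be uniform and $\eta:=\theta/(8C)$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $\bar q^t$, the levels and the weights $w^t_\pi$.
> 2. Make the payments that are due, which gives $b^t$.
> 3. Play $\pi^t\sim\bar q^t$, and observe the trajectory and $Y^t$.
> 4. Set $q^{t+1}\propto q^t\exp\big(-\eta(\hat F^t-2C\theta u^t-b^t)\big)$.
> 5. Update the visited rows by the rule in Eq. (2).

**Theorem 3.3.** *Alg. 1 has the following guarantees against any adaptive adversary.*

*(a) If $L_\tau\le\bar L$, then with $\theta=T^{-1/2}$ and $M=\lceil\Lambda\bar L\rceil$,*
$$\mathbb ER_T=\tilde O\Big(C\log|\Pi|\,\big(\sqrt T+dD^2\bar L^2\big)+CT\tau^m\Big).$$

*(b) If $V\le\bar V$, then with $m=2$, $\tau=M=0$ and any $\theta\in[T^{-1/2},1]$,*
$$\mathbb ER_T=\tilde O\Big(C\theta T+\frac C\theta\big(\log|\Pi|+D(1+\bar V)\big)\Big).$$

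The proof is in App. C. From now on, $\Pi$ is the set of deterministic Markov policies, and $L$ and $V$ denote known budgets.

**Corollary 3.4.** *With suitable parameters, Alg. 1 attains each of the bounds*
$$D^{O(1)}\tilde O\big(\sqrt T+\min\{L^2,\sqrt{LT}\}\big),\qquad D^{O(1)}\tilde O\big(\sqrt{(1+V)T}\big),\qquad D^{O(m)}\tilde O\big(\sqrt T+V^2T^{2/m}\big).$$

*Proof.* The second bound is part (b) with $\theta=\sqrt{(1+V)/T}$; it is trivial if $1+V>T$. Since $V\le2(L-1)$, it also gives $\sqrt{LT}$. Part (a) with $m=2$ and $\tau=0$ gives $\sqrt T+L^2$. For the third bound, apply part (a) and Eq. (1) with $\tau=T^{-1/(2m)}$. ∎

## 4 Lower Bounds

Assume $S\ge3$, $A\ge2$ and $N\ge2\lceil\log_2T\rceil+7$. The learner may use arbitrary history-dependent policies.

**Main idea.** The adversary can hide a profitable lock inside a costly region by redrawing the lock after each visit. Exposing the lock then takes more visits than the adversary has switches. Other switches change which policies can reach the region, so the learner must repeat this test in every phase. The adversary needs to hide a lock in only one phase. App. D makes this precise.

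**Proposition 4.1.** *Let $P$ and $B$ be positive integers with $2B\le\lfloor T/P\rfloor$. For every learner, at least one of the following holds, with a fixed and known loss.*

1. *Its expected regret exceeds $PB/32$ on a fixed sequence of kernels with $P$ pieces.*
2. *Its expected regret is at least $\frac3{32}\lfloor T/P\rfloor$ against an adaptive adversary that uses at most $P+B-1$ pieces.*

**Theorem 4.2.** *For every integer $1\le L\le T$ and every learner, some adaptive adversary with at most $L$ pieces forces*
$$\mathbb ER_T=\Omega\big(\sqrt T+\min\{L^2,\sqrt{LT}\}\big).$$
*The same holds with a path-length budget $V\le T$ in place of $L$.*

*Proof.* The term $\sqrt T$ is the standard two-armed lower bound (Auer et al., 2002), applied at the first step. By monotonicity we may assume $L\le T/4$, at the cost of a constant. Take $B=\lceil L/2\rceil$ and $P=\min\{B,\lfloor\sqrt{T/B}\rfloor\}$. Then $P+B-1\le L$ and $\lfloor T/P\rfloor\ge\max\{2B,PB\}$. Both cases of Prop. 4.1 give regret at least $PB/32\ge\frac1{128}\min\{L^2,\sqrt{LT}\}$. For the path length, take $L=1+\lfloor V/2\rfloor$. ∎

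Taking $P=1$ and $B=\lceil32R\rceil$ in Prop. 4.1 shows that the budget must be known.

**Corollary 4.3.** *Suppose a learner has expected regret at most $R\in[1,T/66]$ on every fixed MDP. Then an adaptive adversary with at most $33R$ pieces forces expected regret at least $3T/32$.*

Cor. 3.4 and Thm. 4.2 match up to $\mathrm{poly}(S,A,N,\log T)$ factors for every $L$, and for every $V\ge T^{1/3}$. For smaller $V$ they match only in the exponent, and we do not know whether the factor $T^{2/m}$ can be removed. Our results are statistical: Alg. 1 enumerates $\Pi$, and we have not optimized the polynomial factors.

## Impact Statement

The paper proves mathematical guarantees for online learning. We see no direct societal risk in them.

## A Auxiliary results

**Lemma A.1.** *Let $X$ be a sum of at most $T$ adapted random variables in $[0,1]$, and let $\bar X$ be the sum of their conditional means. For $\gamma\ge1$, with probability at least $1-2T\exp(-\gamma)$, we have $(\sqrt X-\sqrt{\bar X})^2\le9\gamma$. In particular, $\bar X\le2X+18\gamma$.*

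*Proof.* For $|\lambda|\le1$ and $z\in[0,1]$, $\exp(\lambda z)\le1+(\lambda+\lambda^2)z$. Hence $\mathbb E\exp(\lambda(X-\bar X)-\lambda^2\bar X)\le1$. Apply Markov's inequality with $\lambda=\pm1/i$ for all $i\in[T]$. With the stated probability, $|X-\bar X|\le\bar X/i+\gamma i$ for all these $i$.

If $\bar X\le\gamma$, the choice $i=1$ gives $|X-\bar X|\le2\gamma$. Otherwise, $i=\lceil\sqrt{\bar X/\gamma}\rceil$ gives $|X-\bar X|\le3\sqrt{\gamma\bar X}$. Finally, $(\sqrt X-\sqrt{\bar X})^2$ is at most both $|X-\bar X|$ and $(X-\bar X)^2/\bar X$. ∎

**Lemma A.2.** *Let $\mathcal G\subseteq\mathbb R^\Pi$ have dimension $k\le d$, and let $\zeta\ge1$. Suppose $g_1,\dots,g_s\in\mathcal G$ and $\pi_1,\dots,\pi_s\in\Pi$ satisfy $\|g_i\|_\infty\le\zeta$, $|g_i(\pi_i)|>2d^2$, and $|g_i(\pi_{i'})|\le d$ for $i<i'$. Then $s\le d\log_2\zeta$.*

*Proof.* For $0\le i\le s$, let
$$\mathcal K_i:=\{g\in\mathcal G:\|g\|_\infty\le\zeta,\ |g(\pi_{i'})|\le d\text{ for all }i'>i\}.$$
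These sets increase with $i$, and $g_i\in\mathcal K_i$. In a fixed basis of $\mathcal G$, let $\delta_i$ be the largest absolute determinant of $k$ elements of $\mathcal K_i$. Since $\mathcal K_0$ contains the unit ball of $\|\cdot\|_\infty$ in $\mathcal G$, we have $\delta_0>0$ and $\delta_s\le\zeta^k\delta_0$.

Let $f_1,\dots,f_k\in\mathcal K_{i-1}$ attain $\delta_{i-1}$, and write $g_i=\sum_l\alpha_lf_l$. Evaluating at $\pi_i$ gives $2d^2<kd\max_l|\alpha_l|$, so some $|\alpha_l|>2$. Replacing that $f_l$ by $g_i$ shows $\delta_i\ge2\delta_{i-1}$. Hence $2^s\le\zeta^k$. ∎

## B Proofs of the lemmas and of Prop. 3.2

### B.1 Proof of Lem. 2.1

For a trajectory $o$, let $\pi(o)$ be the product of the probabilities that $\pi$ gives to the actions of $o$. For signed kernels $Q_1,\dots,Q_N$, one for each step, and a function $v$ on rows, put
$$[Q;v](\pi):=\sum_o\pi(o)\prod_{n}Q_n(x_{n+1}|e_n)\sum_{n}v(e_n).$$
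This expression is linear in $v$ and in each $Q_n$. It satisfies $[p;v](\pi)=\langle v,\mu^{\pi,p}\rangle$ and
$$\|[Q;v]\|_\infty\le N\|v\|_\infty\prod_n\max_e\|Q_n(e)\|_1.\tag{5}$$

Let $\mathcal G=\mathcal G(\hat p)$ be the span of all $[Q;v]$ with $Q_n=\hat p_n$ at all but at most $m$ steps. Expanding $v$ and the exceptional $Q_n$ in the standard bases gives $\dim\mathcal G\le NSA(D+1)^m\le d$. The space contains the constants, so $\|w\|_1\ge1$.

We use the following expansion of order $k$. A product of factors $\alpha_n+\delta_n$ equals the sum of its monomials with fewer than $k$ factors $\delta$, plus one remainder for each choice $n_1<\dots<n_k$. That remainder has $\delta$ at these positions, $\alpha$ at the other positions before $n_k$, and $\alpha+\delta$ after $n_k$. To see this, group the monomials by their first $k$ factors $\delta$.

Define a kernel $r$ by $r(e)=\hat p(e)$ if $\mathsf h(p(e),\hat p(e))>4\varepsilon$, and $r(e)=p(e)$ otherwise. Then $\mathsf h(p(e),r(e))^2=\xi_\varepsilon(e)$ and $\|r(e)-\hat p(e)\|_1\le8\varepsilon$. Write
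$$\Delta:=p-r,\qquad U^r:=[r;\xi_\varepsilon],\qquad U^p:=[p;\xi_\varepsilon],\qquad\omega:=(8N\varepsilon)^m.$$
At a given row, let $s_y:=|\sqrt{p(y)}-\sqrt{r(y)}|$.

**Step 1: expansion around $r$.** Expand $p=r+\Delta$ to order two. This gives $F=F_0+F_1+F_2$, where $F_0=[r;\ell]$, the function $F_1$ collects the $N$ terms with one factor $\Delta$, and $F_2$ collects the remainders.

The remainder for $n<n'$ has absolute value at most $N\,\mathbb E^{\pi,r}\sum_y|\Delta(y|e_n)|\,z(y)$. Here $z(y)\in[0,2]$ is the expectation of $\|\Delta(e_{n'})\|_1$ when the history is continued from $x_{n+1}=y$ under $\pi$ and $r$. Since $|\Delta(y)|\le s_y^2+2s_y\sqrt{r(y)}$,
$$\sum_y|\Delta(y|e_n)|\,z(y)\le3\xi_\varepsilon(e_n)+\sum_yr(y|e_n)z(y)^2.$$
By Jensen's inequality and $\|\Delta(e)\|_1^2\le4\xi_\varepsilon(e)$, the expectation of the right side is at most $\mathbb E^{\pi,r}[3\xi_\varepsilon(e_n)+4\xi_\varepsilon(e_{n'})]$. Summing over pairs gives $|F_2|\le4N^2U^r$.

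**Step 2: expansion around $\hat p$.** In $F_0$, $F_1$ and $U^r$, expand the factors $r=\hat p+(r-\hat p)$ to order $m$. The monomials lie in $\mathcal G$. By Eq. (5), the remainders total at most $N\omega$, $2N^2\omega$ and $2N\omega$, respectively. So, in sup norm, $F_0+F_1$ is within $3N^2\omega$ of $\mathcal G$, and $U^r$ is within $2N\omega$ of $\mathcal G$.

**Step 3: change of kernel.** Let $U^r_n$ be the expected sum of $\xi_\varepsilon$ over steps $n,\dots,N$ under $r$, given the history up to $e_n$. We have $U^r_{n+1}\le2(N-1)$ and $r(y)\le(1+1/N)p(y)+(N+1)s_y^2$. Hence
$$U^r_n\le2N^2\xi_\varepsilon(e_n)+(1+1/N)\,\mathbb E^{\pi,p}[U^r_{n+1}\mid\text{history up to }e_n].$$
Unrolling this recursion and using $(1+1/N)^N\le3$ gives $U^r\le6N^2U^p$.

**Conclusion.** The functional $g\mapsto g(\pi)-\langle w,g\rangle$ vanishes on $\mathcal G$ and is bounded by $2\|w\|_1\|g\|_\infty$. Steps 1 and 2 therefore give
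$$|F(\pi)-\langle w,F\rangle|\le6N^2\omega\|w\|_1+4N^2\big(U^r(\pi)+\langle|w|,U^r\rangle\big),$$
$$U^r(\pi)\le\langle|w|,U^r\rangle+4N\omega\|w\|_1.$$
Substitute the second inequality into the first and apply Step 3. ∎

### B.2 Proof of Lem. 2.2

**The good event.** Let $\gamma=\log(4DT^4)$. We apply Lem. A.1 in two ways.

First, fix a row $e$, a state $y$ and an interval of episodes. Use the indicators that episode $t$ visits $e$ and then moves to $y$, and condition just before that transition. The conditional means are $\mathbf 1\{t\text{ visits }e\}\,p^t(y|e)$. Summing the resulting bounds over $y$ shows that the empirical distribution of any $k$ consecutive samples from $e$ is within Hellinger distance $\sigma(k)$ of the average of their true distributions.

Second, for each row and each fixed $\varepsilon$, use the variables $\mathbf 1\{t\text{ visits }e\}\,\xi^t_\varepsilon(e)/2$ with conditional means under $\mathbb E_t$.

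There are at most $2DT^2$ applications in all. They hold together with probability at least $1-1/T$, and we work on this event.

**Resets.** Fix a row $e$, a value $\varepsilon\ge\tau$, and one interval of the partition defining $L_\varepsilon$. By joint convexity, the convex hull of the distributions $p^t(e)$ in this interval has Hellinger diameter at most $\varepsilon$.

Number the resets of $e$ in the interval $0,1,2,\dots$. For $i\ge1$, reset $i$ uses $k_i$ samples, all from the interval. Its output is therefore within $\sigma_i:=\sigma(k_i)$ of the hull. For $i\ge2$, Eq. (2) and the triangle inequality give
$$3\sigma_i+\tau<\sigma_i+\varepsilon+\sigma_{i-1}.$$
By induction, $\sigma_i\le2^{1-i}\sqrt\iota+\varepsilon-\tau$. We also have $\sigma_i\ge\sqrt{\iota/T}$, so $2^{1-i}\sqrt\iota\le\sigma_i/2$ once $i\ge\kappa-1$. Hence
$$0<\sigma_i\le2(\varepsilon-\tau)\qquad\text{for }i\ge\kappa-1.\tag{6}$$
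For $\varepsilon=\tau$ this is impossible. So each row has fewer than $\kappa$ resets in each of the $L_\tau$ intervals, which is the first claim.

**Errors.** By Eq. (6), after reset $\kappa-1$ the estimate stays within $3\varepsilon$ of the true distribution for the rest of the interval. There, $\xi^t_\varepsilon(e)=0$. The resets split the earlier visits into at most $\kappa$ runs, each with a constant estimate.

A run of one visit contributes at most $2$ to $\sum_t\mathbf 1\{t\text{ visits }e\}\,\xi^t_\varepsilon(e)$. In a run of $k\ge2$ visits, the first $k-1$ samples did not trigger Eq. (2). So throughout the run,
$$\mathsf h(p^t(e),\hat p^t(e))\le4\sigma(k-1)+2\varepsilon.$$
If the left side exceeds $4\varepsilon$, it is at most $8\sigma(k-1)$. The run therefore contributes at most $64\iota k/(k-1)\le128\iota$.

The total over all intervals is at most $128\iota\kappa L_\varepsilon$. By the second use of Lem. A.1, the sum of the conditional means is at most $256\iota\kappa L_\varepsilon+36\gamma\le260\iota\kappa L_\varepsilon$. Summing over the $NSA$ rows proves the second claim. ∎

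### B.3 Proof of Lem. 3.1

Suppose $\Pi':=\{\rho^t_j>d\}$ has mass greater than $2^{-j}$, and let $\nu:=\bar q^t(\cdot\mid\Pi')$. For every $g$, the vector $\nu\cdot\mathrm{sign}(g)$ belongs to $\mathcal W^t_j$. Hence $\|g\|_{t,j}\ge\mathbb E_\nu|g|$.

Restrict $\mathcal G(\hat p^t)$ to $\Pi'$. In the unit ball of $L_1(\nu)$, choose a basis $g_1,\dots,g_k$ of this space with the largest absolute determinant. By Cramer's rule, every element of that ball has coefficients in $[-1,1]$. So $\rho^t_j\le\sum_i|g_i|$ on $\Pi'$, and $\mathbb E_\nu\rho^t_j\le k\le d$. This contradicts the definition of $\Pi'$. ∎

### B.4 Proof of Prop. 3.2

By Lem. 3.1, the recipients of a $j$-payment have $q^t$-mass at most $2\cdot2^{1-j}$. This gives the first claim.

Let $t_1<t_2<\cdots$ be the $j$-payments in an interval with constant model $\hat p$, and let $\pi_i$ be a policy that triggers payment $i$. It has level $j$, so some $g_i\in\mathcal G(\hat p)$ satisfies $\|g_i\|_{t_i,j-1}\le1$ and $|g_i(\pi_i)|>2d^2$. Moreover, $\|g_i\|_\infty\le T|\Pi|$, because
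$$\|g\|_{t,j-1}\ge\langle\bar q^t,|g|\rangle\ge\|g\|_\infty/(T|\Pi|).$$

Say that $i<i'$ *conflict* if $|g_i(\pi_{i'})|>d$. In that case $\rho^{t_i}_{j-1}(\pi_{i'})>d$, so $\pi_{i'}$ received payment $i$. Since $\pi_{i'}$ triggers payment $i'$, the index $i'$ conflicts with fewer than $M$ earlier indices. Greedy coloring therefore splits the payments into $M$ classes without conflicts. By Lem. A.2, each class has at most $d\log_2(T|\Pi|)$ members. ∎

## C Proof of Thm. 3.3

**Step 1: exponential weights.** Let $c^t:=2C\theta u^t+b^t$ and $z^t:=\hat F^t-c^t$. We have $u^t\le1/\theta$ and $b^t\le2C/\theta$, so $\eta|\hat F^t|\le1/8$ and $0\le\eta c^t\le1/2$. The standard potential argument, with $\exp(-y)\le1-y+y^2$ for $|y|\le1$, gives for all $\pi$
$$\sum_t\langle q^t,z^t\rangle-\sum_tz^t(\pi)\le\frac{\log|\Pi|}\eta+\eta\sum_t\langle q^t,(z^t)^2\rangle.$$
Since $\eta(z^t)^2\le2\eta(\hat F^t)^2+c^t$, it follows that
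$$\sum_t\langle q^t,\hat F^t\rangle\le\sum_t(\hat F^t-c^t)(\pi)+\frac{\log|\Pi|}\eta+2\sum_t\langle q^t,\eta(\hat F^t)^2+c^t\rangle.\tag{7}$$

**Step 2: from estimates to losses.** By Eq. (3) and $\eta C^2\le C\theta$,
$$\mathbb E_t\exp(\eta\hat F^t)\le\exp(\eta\,\mathbb E_t\hat F^t+\eta C\theta u^t).$$
Multiply over $t$, sum over $\pi$ and apply Jensen's inequality to obtain
$$\mathbb E\max_\pi\sum_t(\hat F^t-\mathbb E_t\hat F^t-C\theta u^t)(\pi)\le\frac{\log|\Pi|}\eta.\tag{8}$$
The definition of $\beta^t$ gives
$$F^t-N\mathbf 1\{\text{infinite level}\}\le\mathbb E_t\hat F^t-\beta^t\le F^t.\tag{9}$$
Sampling from $\bar q^t$ instead of $q^t$ costs at most $N$ in total.

Now apply Eq. (7) to the best policy in hindsight and take expectations. With Eqs. (3), (4), (8) and (9), this gives
$$\mathbb ER_T\le N+(4N+17C\kappa)\theta T+\frac{16C\log|\Pi|}\theta+\mathbb E[Z_1+Z_2+Z_3],\tag{10}$$
where
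$$Z_1:=2\sum_t\langle q^t,b^t\rangle,\qquad Z_2:=\sum_t\langle q^t,|\beta^t|\rangle,\qquad Z_3:=\max_\pi\sum_t(\beta^t-C\theta u^t-b^t)(\pi).$$
We always have $Z_1+Z_2+Z_3\le(8J+2)CT$. The failure event of Lem. 2.2 therefore contributes $\tilde O(C)$, and we may assume that its conclusions hold. For each fixed $\varepsilon$, Eqs. (3) and (4) then give
$$Z_2\le C(4\kappa\Lambda L_\varepsilon+T\varepsilon^m).\tag{11}$$

**Step 3: part (a).** Fix the single value $\varepsilon=\tau$. The model is constant on each of at most $1+NSA\kappa\bar L$ intervals. Since $\Lambda=\tilde O(D)$, Prop. 3.2 gives
$$Z_1\le8CJ(1+NSA\kappa\bar L)Md\log_2(T|\Pi|)=\tilde O(CdD^2\bar L^2\log|\Pi|).$$

To bound $Z_3$, fix $\pi$ and $j\in[J]$, and suppose $\pi$ has level $j$ in exactly $k$ episodes. In each of them, $\pi$ either receives a $j$-payment or has already received at least $M$. Its $j$-payments therefore total at least $C2^j\min\{k,M\}$. By Eq. (3) and $\sum_tH^t_\tau\le M$, its bias over these episodes is at most
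$$C\min\{k,\ 2^jM+k\tau^m\}\le C2^j\min\{k,M\}+Ck\tau^m.$$
The payments cancel the first term on the right. At level $0$ the bias is at most $CM$, plus $C\tau^m$ per episode. Hence $Z_3\le C(M+T\tau^m)$. Eqs. (10) and (11) now give part (a).

**Step 4: part (b).** There are no payments, so $Z_1=0$. Fix the values $\varepsilon_j:=\sqrt{2^j\theta}$ for $0\le j\le J$. If $\pi$ has level $j$, Eq. (3) with $m=2$ and $\varepsilon=\varepsilon_j$ gives
$$\beta^t(\pi)-C\theta u^t(\pi)\le C2^jH^t_{\varepsilon_j}.$$
By Lem. 2.2 and Eq. (1),
$$Z_3\le C\Lambda\sum_{j=0}^J2^j\Big(1+\frac{\bar V}{2^j\theta}\Big)\le\frac{C\Lambda\kappa(1+\bar V)}\theta.$$
Eq. (11) with $\varepsilon=\varepsilon_0$ gives $Z_2\le C(4\kappa\Lambda(1+\bar V/\theta)+\theta T)$. Substituting into Eq. (10) gives part (b). ∎

## D Proof of Prop. 4.1

Let $K:=\lceil\log_2T\rceil+3$. We use states $\{+1,-1,\bot\}$, actions $\{0,1\}$ and horizon $2K+1$. Larger sizes are obtained by adding unreachable states, duplicate actions and steps without loss.

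The initial state is $+1$, and $\bot$ is absorbing. The only loss is at the last step, where it equals $0$ in state $+1$, $1$ in state $-1$ and $1/4$ in state $\bot$.

**The gate.** Split $[T]$ into $P$ phases, each of length at least $\lfloor T/P\rfloor$. In phase $i$ and at step $n\le K$, the state is unchanged if $a_n$ equals the $n$-th bit of $i$, and becomes $\bot$ otherwise. We say that an episode *enters* if $x_{K+1}\ne\bot$.

**The null sequence.** At steps $K+1,\dots,2K$, a state $\pm1$ is multiplied by an independent uniform sign. Entering then costs $1/2$, and staying out costs $1/4$. The policy whose first $K$ actions are $0$ never enters. So if $n_i$ is the number of entries in phase $i$, the expected regret is $\frac14\sum_i\mathbb En_i$.

Suppose that case 1 fails. Then some phase $i$ has $\mathbb En_i\le B/8$, and hence $\Pr[n_i>B]\le1/8$.

**The adaptive adversary.** It follows the null sequence outside phase $i$. It draws a uniform key $a^*\in\{0,1\}^K$. A *table* is a uniform array $z\in\{\pm1\}^{[K]\times\{0,1\}}$ subject to $\prod_nz(n,a^*_n)=1$. During phase $i$, action $a$ at step $K+n$ multiplies a state $\pm1$ by $z(n,a)$.

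The adversary draws a table at the start of the phase, and a fresh one after each of the first $B-1$ entries of the phase. It therefore uses at most $P+B-1$ pieces.

Let $\pi^*$ play the bits of $i$ and then $a^*$. Outside phase $i$ its loss is $1/4$, which is optimal. Within phase $i$ its loss is $0$. So the learner's expected regret is at least $1/4$ times the expected number of episodes of phase $i$ that do not enter.

**Coupling.** Each of the first $B$ entries of phase $i$ meets a table that no earlier episode has read. It reads one sign per step. These signs are independent and uniform unless the $K$ actions spell $a^*$, in which case only the last sign is constrained.

We can therefore couple the null run and the adversarial run so that they agree until one of two events occurs in phase $i$: an entering episode plays $a^*$, or the learner enters for the $(B+1)$-th time. The null run is independent of $a^*$, so the first event has probability at most $T2^{-K}\le1/8$ in that run. The second has probability at most $1/8$ there.

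Thus, with probability at least $3/4$, at least $\lfloor T/P\rfloor-B\ge\frac12\lfloor T/P\rfloor$ episodes of phase $i$ do not enter in the adversarial run. The expected regret is at least $\frac14\cdot\frac34\cdot\frac12\lfloor T/P\rfloor=\frac3{32}\lfloor T/P\rfloor$. ∎
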